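\documentclass[aps,prl,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb}

\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Limits of Kinetic Ising Network Reconstruction from Precomputed Averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mean field rules reconstruct a network of $N$ spins from about $N^2$ averages that are computed once, while maximum likelihood returns to the data at every iteration. We ask how much can be gained by storing more averages, of arbitrary bounded observables chosen in advance. We treat the asymmetric, synchronously updated Sherrington-Kirkpatrick model in zero field, observed in $R$ trials of fixed length from uniformly random initial states. We let $N\to\infty$ with $R$ at least a large power of $N$, and each average is stored with Gaussian noise of size $R^{-2/3}$. At every coupling strength $g$ the least possible mean square error is an explicit staircase: for even $p$, no choice of $N^{p+2-\delta}$ averages does better, to leading order, than correlation functions of order up to $p$. No power of $N$ gives the accuracy of the complete data, and at large $g$ staying within a bounded factor of it takes $N^{\Theta(g^{2/3})}$ averages. Two passes through the data, with $N^2$ averages each, lose nothing to leading order.
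\end{abstract}
\maketitle

{\bf Introduction.}---
Recordings from large networks are often reduced to a table of correlation functions before a model is fitted. This is harmless for the equilibrium Ising model, whose magnetizations and pair correlations are sufficient statistics. For kinetic models the reduction discards information, and one would like to know whether a better table could retain it.

Roudi and Hertz \cite{RH} studied reconstruction for $N$ spins $s_i=\pm1$ with the synchronous dynamics
\begin{equation}
\Pr(\bs(t+1)|\bs(t))=\prod_i\frac{1+s_i(t+1)\tanh\theta_i(t)}{2},\qquad \theta_i(t)=\sum_jJ_{ij}s_j(t),
\label{dyn}
\end{equation}
written here in zero external field. All $N^2$ couplings are independent centered Gaussians of variance $g^2/N$. They noted that likelihood maximization is slow partly because the averages it needs depend on the current estimate of ${\sf J}$, and so must be recomputed at each step. Their naive mean field and Thouless-Anderson-Palmer rules avoid this, using only the equal-time and one-step delayed correlations. At weak coupling they found that these rules have the statistical error of maximum likelihood, plus a systematic error. M\'ezard and Sakellariou \cite{MS} extended the mean field rule to all $g$. Bachschmid-Romano and Opper \cite{BO} then showed, by a replica calculation, that its statistical error is much larger than that of maximum likelihood when $g$ is large.

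In this paper we determine how much of that loss can be avoided without giving up precomputed averages. We work with many independent trials of fixed length, started from random states, and allow averages of any bounded functions of a whole trial, stored with a small error. This includes correlations of any order and delay, random features and histograms. We prove a lower bound on the reconstruction error in terms of the number of averages alone, and we give a rule that attains it. One consequence is that, in this setting, no table of $N^{4-\delta}$ averages improves on the pair correlations.

\medskip
{\bf Learning rules and their optimal errors.}---
A trial is a sequence $x=(\bs(0),\dots,\bs(L))$ generated by \eqref{dyn} from a uniformly random $\bs(0)$. We observe $R$ independent trials $x^1,\dots,x^R$ of the same network, and $g$ is known. A \emph{rule with $M$ averages} consists of functions $\phi_1,\dots,\phi_M$ of a trial, with values in $[-1,1]$, and an estimate $\hat{\sf J}$ that is an arbitrary measurable function of the stored numbers
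\begin{equation}
Y_\mu=\frac1R\sum_{r=1}^R\phi_\mu(x^r)+R^{-2/3}Z_\mu .
\label{stored}
\end{equation}
The $\phi_\mu$ may depend on $N,g,L,R$, but not on ${\sf J}$ or on the data. The $Z_\mu$ are independent standard Gaussians that represent finite precision. Some limit on precision is necessary, since one exact real average can encode the whole empirical distribution of the trials. The noise in \eqref{stored} is far below the sampling scale $R^{-1/2}$. We measure the error by
\[
\epsilon=N^{-2}\,\E\sum_{ij}(\hat J_{ij}-J_{ij})^2,
\]
where $\E$ averages over all randomness, including ${\sf J}$.

Two quantities determine the answer. Write $\la\cdots\ra$ for the average over a trial at fixed ${\sf J}$. The first is
\[
\Gamma=\frac1N\,\E\tr{\sf C}^{-1},\qquad {\sf C}=\frac1L\sum_{t=0}^{L-1}\la\bs(t)\bs(t)^T\ra .
\]
The term $t=0$ gives ${\sf C}\geq 1/L$, and $\tr{\sf C}=N$, so $1\le\Gamma\le L$. For the second, let $\gamma$ be the centered Gaussian law of variance $g^2$, and let $d\nu(z)=(1+\tanh z)\,d\gamma(z)$. Let $P$ be the orthogonal projection of $1-\tanh z$, in $L^2(\nu)$, onto the polynomials of degree less than $p$. Put
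\begin{equation}
I_p=\int P^2d\nu,\qquad a=\int(1-\tanh z)^2d\nu=\int\sech^2z\,d\gamma .
\label{Ip}
\end{equation}
We also allow $p=\infty$, meaning $P=1-\tanh z$ and $I_\infty=a$.

\medskip
\noindent{\it Theorem 1.} Fix $g>0$, $L\ge1$, $\delta>0$ and an even $p\ge2$. There is an exponent $\alpha$, depending only on $p$, such that the following hold as $N\to\infty$ with $R\ge N^\alpha$.

(a) Every rule with $M\le N^{p+2-\delta}$ averages has
\begin{equation}
\epsilon\ \ge\ (1-o(1))\,\frac{\Gamma}{I_p\,RL}.
\label{main}
\end{equation}

(b) There is a rule with $M\le3N^p$ and $\epsilon=(1+o(1))\Gamma/(I_pRL)$. It stores only equal-time and one-step delayed correlation functions of order at most $p$.

(c) The least error of any function of the complete data is $(1+o(1))\Gamma/(aRL)$. It is attained in two passes with $N^2$ averages each, where the observables of the second pass depend on the result of the first.
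\medskip

Thus the optimal error is flat for $3N^p\le M\le N^{p+2-\delta}$. On this plateau it exceeds the complete-data optimum by the factor $1/\eta_p$, where $\eta_p=I_p/a$. The efficiency $\eta_p$ does not depend on $L$.

\medskip
\noindent{\it Theorem 2.} For every $g>0$ we have $\eta_p<1$ for finite $p$, and $\eta_p\to1$ as $p\to\infty$. On the first plateau $\eta_2=a/(1-a^2g^2)$. There are absolute constants $c_1,c_2>0$ such that, for all $g\ge1$ and $p\ge2$,
\begin{equation}
c_1\min(1,p^{3/2}/g)\le\eta_p\le c_2\min(1,p^{3/2}/g).
\label{strong}
\end{equation}

\medskip
{\bf Cavity estimates.}---
In the proof of Theorem 1, $c$ denotes constants depending only on $g,L,p$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $J_i$ for row $i$ of ${\sf J}$, regarded as a vector. We use the bound \cite{DS}
\begin{equation}
\Pr\big(\|{\sf J}\|>g(2+z)\big)\le e^{-Nz^2/2},\qquad z\ge0 .
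\label{norm}
\end{equation}

Fix a spin $i$. Let $\la\cdots\ra_i$ be the average in the \emph{cavity network}, in which row $i$ is set to zero. There spin $i$ is a fair coin at each step, although it still acts on the others. For $w\in\mathbb R^N$ and $0\le t<L$ put
\[
y_t=s_i(t+1),\qquad\theta_t=w\cdot\bs(t),\qquad\Lambda_i(w)=\prod_t(1+y_t\tanh\theta_t).
\]
Setting row $i$ equal to $w$ multiplies the cavity probability of a trial by $\Lambda_i(w)$. Note that
\begin{equation}
e^{-2\sum_t|\theta_t|}\le\Lambda_i(w)\le2^L .
\label{LR}
\end{equation}
With $w=J_i$, define
\begin{equation}
S_{ij}=\sum_t(y_t-\tanh\theta_t)s_j(t),\qquad
\Psi_{ij}=\sum_ty_tP(y_t\theta_t)s_j(t),\qquad T_{ij}=S_{ij}-\Psi_{ij}.
\label{score}
\end{equation}
The score $S_{ij}$ is the derivative of the log-probability of a trial with respect to $J_{ij}$. Since $y-\tanh\theta=y[1-\tanh(y\theta)]$, $\Psi$ is a polynomial approximation to it, and $T=0$ for $p=\infty$. We write $S_i,\Psi_i,T_i$ for the vectors indexed by $j$. The plan is to show that a small table of averages carries almost no information about $T$.

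Say that a function has \emph{rank} $k$ if it is orthogonal in $L^2(\gamma)$ to all polynomials of degree less than $k$. By the definition of $P$, the function
\[
f(z)=[1-\tanh z-P(z)](1+\tanh z)
\]
has rank $p$. Its even part $f_+$ then has rank $p$. Since $p$ is even, its odd part $f_-$ has rank $p+1$. From $yf(y\theta)=yf_+(\theta)+f_-(\theta)$ we get $\Lambda_iT_{ij}=U^+_{ij}+U^-_{ij}$, where
\begin{subequations}
\label{U}
\begin{align}
U^+_{ij}(w)&=\sum_ty_tf_+(\theta_t)s_j(t)\prod_{t'\ne t}(1+y_{t'}\tanh\theta_{t'}),\\
U^-_{ij}(w)&=\sum_tf_-(\theta_t)s_j(t)\prod_{t'\ne t}(1+y_{t'}\tanh\theta_{t'}).
\end{align}
\end{subequations}

We will use the following \emph{cancellation rule}. The probability of a trial has one factor for each spin $k$ and step $t$. This factor depends on $s_k(t+1)$ and $\bs(t)$, and it sums to one over $s_k(t+1)$. Suppose that two factors, belonging to different spins, are replaced by factors that sum to zero. Then the sum over all trials vanishes, as one sees by summing over $\bs(L),\bs(L-1),\dots$ in turn. Each term of $S_{kl}$ makes such a replacement for spin $k$. Each term of $U^+_{ij}$, put in place of $\Lambda_i$, makes one for spin $i$.

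\medskip
\noindent{\it Lemma 1.} Draw ${\sf J}$, and then two independent trials $x,\tilde x$ of the cavity network. Let $q$ be the largest absolute overlap $|u\cdot u'|/N$ between two of their $2L+2$ states. Then $\E q^k=O(N^{-k/2})$ for each fixed $k$.

\noindent{\it Proof.} We use Gaussian conditioning, as in \cite{Bolt}. Here ${\sf J}$ denotes the cavity matrix. List the $n=2L+2$ states as $u_1,\dots,u_n$, one trial after the other. Let $q_m$ be the largest absolute overlap among the first $m$, with $q_1=0$. Let $\bar u_m$ be the projection of $u_m$ onto the span of the earlier states. Then $|\bar u_m|\le2nq_m\sqrt N$. Indeed, this is trivial if $q_m>1/(2n)$, and otherwise the Gram matrix of the earlier states is at least $N/2$.

Condition on $u_1,\dots,u_m$ and ${\sf J}u_1,\dots,{\sf J}u_{m-1}$. Each state is generated from the preceding field and fresh randomness, so this imposes only linear constraints on each row of ${\sf J}$. Hence ${\sf J}u_m$ has independent Gaussian components, with mean vector ${\sf J}\bar u_m$. The components of $u_{m+1}$ are therefore independent. Since $\tanh$ is odd and 1-Lipschitz, their mean vector has length at most $|{\sf J}\bar u_m|$. Both statements also hold if $u_{m+1}$ starts the second trial. It follows that
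\[
q_{m+1}\le(1+2n\|{\sf J}\|)\,q_m+\zeta_m,
\]
where $\zeta_m$ is the largest deviation of a new overlap from its conditional mean. Hoeffding's inequality gives $\E\zeta_m^k=O(N^{-k/2})$. Induction, \eqref{norm} and H\"older's inequality finish the proof.\done

The next lemma is a standard type of Gaussian estimate; compare \cite{Taqqu}.

\medskip
\noindent{\it Lemma 2.} Let $X_1,\dots,X_n$ be jointly Gaussian, each with law $\gamma$, with correlation coefficients at most $q$ in modulus. If $F$ is polynomially bounded, then $\E F(X)=\int F\,d\gamma^{\otimes n}+O(q)$. If the $f_m$ are polynomially bounded and have ranks $k_m$, then $\E\prod_mf_m(X_m)=O(q^{\sum_mk_m/2})$.

\noindent{\it Proof.} The expectations are bounded, so we may assume $q\le1/(2n)$. In that range they are smooth functions of the correlation coefficients, with bounded derivatives. This gives the first claim. Differentiating the Gaussian density in the coefficient of the pair $(m,m')$ is the same as applying $g^2\partial_m\partial_{m'}$ to it. So a derivative of order $d$ at zero correlation is a product of integrals $\int f_mH_m\,d\gamma$, with polynomials $H_m$ whose degrees add up to $2d$. It vanishes if $2d<\sum_mk_m$. Taylor's theorem gives the second claim.\done

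Let $\E_w$ average over a vector $w$ distributed like a row of ${\sf J}$. For two fixed trials, the $2L$ fields $\theta_t,\tilde\theta_t$ each have law $\gamma$, and their correlation coefficients are overlaps. Consider the kernels
\[
{\cal K}^\pm(x,\tilde x)=\E_w\sum_jU^\pm_{ij}(w;x)\,U^\pm_{ij}(w;\tilde x).
\]
Each term contains two factors $f_\pm$ and one scalar product $\bs(t)\cdot\tilde\bs(t')$, which is at most $Nq$ in modulus. Lemma 2 gives
\begin{equation}
|{\cal K}^+|\le cNq^{p+1},\qquad|{\cal K}^-|\le cNq^{p+2}.
\label{kernel}
\end{equation}

\noindent{\it Lemma 3.} Let $p$ be even or infinite, and let ${\sf C}_i$ be the matrix ${\sf C}$ of the cavity network. Each of the matrices
\[
{\sf C}-{\sf C}_i,\qquad\la\Psi_i\Psi_i^T\ra-LI_p{\sf C}_i,\qquad\la\Psi_iS_i^T\ra-LI_p{\sf C}_i
\]
has $\E\|\cdot\|_F^2=O(\sqrt N)$. Also $\E\sum_{k\ne i}\|\la\Psi_iS_k^T\ra\|_F^2=O(\sqrt N)$.

\noindent{\it Proof.} The matrices $L{\sf C}$, $\la\Psi_i\Psi_i^T\ra$ and $\la\Psi_iS_i^T\ra$ are sums of terms $\la F\,\bs(t)\bs(t')^T\ra_i$. Here $F$ is a polynomially bounded function of the $y$'s and $\theta$'s that includes the factor $\Lambda_i$. Let $\bar F(y)$ be its integral over independent $\theta$'s of law $\gamma$. We write the square of an average as an average over two independent cavity trials. Lemmas 2 and 1 then give
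\begin{align*}
\E\big\|\la(F-\bar F)\bs(t)\bs(t')^T\ra_i\big\|_F^2
&=\E\Big[\big(\bs(t)\cdot\tilde\bs(t)\big)\big(\bs(t')\cdot\tilde\bs(t')\big)\,\E_w\big[(F-\bar F)(x)\,(F-\bar F)(\tilde x)\big]\Big]\\
&\le cN^2\,\E q^3=O(\sqrt N).
\end{align*}
So we may replace $F$ by $\bar F$. For $L{\sf C}$ we have $\bar F=1$. For the other two matrices, note that $\int P(1-\tanh z)d\nu=I_p$ and $\int Pd\nu=\int(1-\tanh z)d\nu=a$. Hence $\bar F=I_p$ if $t=t'$, and $\bar F=a^2y_ty_{t'}$ otherwise. The terms with $t\neq t'$ have zero cavity average, because the later $y$ is a fair coin independent of the other factors. This proves the first claim.

For $k\ne i$, the cancellation rule gives $\la S_iS_k^T\ra=0$ and $\la U_i^+S_k^T\ra_i=0$. Hence $\la\Psi_iS_k^T\ra=-\la U_i^-S_k^T\ra_i$, which is zero for $p=\infty$. The function $S_k$ does not involve row $i$, and $|S_k(x)\cdot S_k(\tilde x)|\le cNq$. For finite $p$ the sum in the second claim therefore equals
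\[
\E\Big[{\cal K}^-(x,\tilde x)\sum_{k\ne i}S_k(x)\cdot S_k(\tilde x)\Big]\le cN^3\,\E q^{p+3}=O(\sqrt N).
\]
\done

{\bf Derivation of the lower bound.}---
The main step is the following lemma. Its difficulty is that the scalar product depends on ${\sf J}$, so a dimension count cannot be applied directly to functions that belong to different networks. We resample one row at a time and compare all the resampled networks with the original one.

\medskip
\noindent{\it Lemma 4.} Let $V$ be a linear space of functions of a trial that does not depend on ${\sf J}$, with $\dim V\le N^{p+2-\delta}+1$. Let $\Pi$ be the orthogonal projection onto $V$ for the scalar product $\la\phi\phi'\ra$. Then
\[
\E\sum_{ij}\la(\Pi T_{ij})^2\ra=o(N^2).
\]

\noindent{\it Proof.} Draw $n=N^{p+2}$ new independent rows $w_1,\dots,w_n$. Let $\la\cdots\ra_{ik}$, $\Pi_{ik}$ and $T_{ijk}$ refer to the network obtained from ${\sf J}$ by replacing row $i$ with $w_k$. This network has the same law as ${\sf J}$, so the quantity to be bounded equals
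\begin{equation}
\frac1n\,\E\sum_{ijk}\la(\Pi_{ik}T_{ijk})^2\ra_{ik}.
\label{resample}
\end{equation}

We first remove trials with large fields. Put $\ell=(\log N)^{2/3}$. Let $\chi$ be the indicator of the trials with $|w_k\cdot\bs(t)|\le\ell$ for all $k$ and all $t<L$. A cavity trial is independent of the $w$'s, so \eqref{LR} gives
\[
\E\la1-\chi\ra_{ik}\le cn\,e^{-\ell^2/2g^2}=o(1),\qquad\E\la T_{ijk}^4\ra_{ik}\le c .
\]
By the Cauchy-Schwarz inequality, $\E\la(1-\chi)T_{ijk}^2\ra_{ik}=o(1)$. It is therefore enough to bound \eqref{resample} with $\chi T_{ijk}$ in place of $T_{ijk}$.

Next we pass to a common scalar product. Put $W^\pm_{ijk}=U^\pm_{ij}(w_k)/\Lambda_i(J_i)$. For $\phi\in V$, \eqref{U} and \eqref{LR} give
\[
\la\phi\chi T_{ijk}\ra_{ik}=\la\phi\chi\,(W^+_{ijk}+W^-_{ijk})\ra,\qquad
\la(\phi\chi)^2\ra\le2^Le^{2L\ell}\la\phi^2\ra_{ik}.
\]
Let $\Pi'$ be the orthogonal projection onto $\chi V$ for the scalar product of the original network. It is the same for all $i,j,k$. Maximizing over $\phi$, and using $e^{2L\ell}=N^{o(1)}$, we obtain
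\begin{equation}
\la(\Pi_{ik}\chi T_{ijk})^2\ra_{ik}\le N^{o(1)}\sum_\pm\la(\Pi'W^\pm_{ijk})^2\ra .
\label{common}
\end{equation}
Define positive operators by ${\cal O}^\pm_i\phi=\sum_{jk}W^\pm_{ijk}\la W^\pm_{ijk}\phi\ra$. In terms of the Hilbert-Schmidt norm,
\begin{equation}
\sum_{ijk}\la(\Pi'W^\pm_{ijk})^2\ra=\tr\Big(\Pi'\sum_i{\cal O}_i^\pm\Big)\le\sqrt{\dim V}\,\Big\|\sum_i{\cal O}^\pm_i\Big\|_{\rm HS}.
\label{HS}
\end{equation}

For a single row,
\[
\|{\cal O}^\pm_i\|_{\rm HS}^2=\sum_{kk'}\sum_{jj'}\big\la U^\pm_{ij}(w_k)\,U^\pm_{ij'}(w_{k'})/\Lambda_i(J_i)\big\ra_i^2 .
\]
Write each square as an average over two cavity trials. These are independent of $J_i$, so by \eqref{LR} the two factors $1/\Lambda_i(J_i)$ together average to at most $c$. For $k\ne k'$, the sum over $j,j'$ of the remaining factors averages over $w_k,w_{k'}$ to $({\cal K}^\pm)^2$. For $k=k'$ it averages to at most $cN^2$. Since $nN^2=n^2N^{-p}$, \eqref{kernel} and Lemma 1 yield
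\[
\E\|{\cal O}^+_i\|^2_{\rm HS}\le cn^2N^{1-p},\qquad\E\|{\cal O}^-_i\|^2_{\rm HS}\le cn^2N^{-p}.
\]

Finally we add the rows. By the cancellation rule, $\la W^+_{ijk}W^+_{i'j'k'}\ra=0$ for $i\ne i'$. So the ${\cal O}_i^+$ have orthogonal ranges, and their squared norms add. For the ${\cal O}^-_i$ we use the triangle inequality. In both cases
\[
\E\Big\|\sum_i{\cal O}_i^\pm\Big\|_{\rm HS}^2\le cn^2N^{2-p}.
\]
By \eqref{common} and \eqref{HS}, the truncated form of \eqref{resample} is at most $N^{o(1)}(N^{2-p}\dim V)^{1/2}=o(N^2)$.\done

We now prove Theorem 1(a), taking $\alpha\ge6(p+2)$. We may assume $\epsilon<\infty$. Let $b_{ij}$ and $\sigma_{ij}^2$ be the mean and variance of $\hat J_{ij}$ given ${\sf J}$, and let
\[
\omega_{ij}(x)=\E[\hat J_{ij}\,|\,{\sf J},\,x^1=x]-b_{ij}
\]
be the influence of one trial. The $\omega_{ij}(x^r)$ are projections of $\hat J_{ij}-b_{ij}$ onto $R$ mutually orthogonal subspaces. Hence
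\begin{equation}
R\la\omega_{ij}^2\ra\le\sigma_{ij}^2,\qquad\E\sum_{ij}\big[\sigma_{ij}^2+(b_{ij}-J_{ij})^2\big]=N^2\epsilon .
\label{hoeff}
\end{equation}

The influence lies close to $V={\rm span}(1,\phi_1,\dots,\phi_M)$. To see this, note that replacing $x^1$ by $x$ in \eqref{stored} is the same as shifting $Z$ by $v=R^{-1/3}[\phi(x)-\phi(x^1)]$. Here $|v|^2\le4MR^{-2/3}\le1$. Thus
\[
\omega_{ij}(x)=\E\big[(\hat J_{ij}-b_{ij})\,e^{v\cdot Z-|v|^2/2}\,\big|\,{\sf J}\big].
\]
If the exponential is replaced by $1+v\cdot Z$, the right side becomes an element of $V$. The difference between the exponential and $1+v\cdot Z$ has mean square $e^{|v|^2}-1-|v|^2\le|v|^4$ over $Z$. Therefore
\begin{equation}
\la(\omega_{ij}-\Pi\omega_{ij})^2\ra^{1/2}\le4MR^{-2/3}\sigma_{ij}.
\label{nearV}
\end{equation}

Next we integrate by parts in the couplings, as in the van Trees inequality \cite{GL}. There are finitely many possible data sets, so $b_{ij}$ is a smooth bounded function of ${\sf J}$, with bounded derivatives $\partial b_{ij}/\partial J_{ik}=R\la\omega_{ij}S_{ik}\ra$. The matrix ${\sf B}_i={\sf C}_i^{-1}$ has norm at most $L$ and does not depend on row $i$. Gaussian integration by parts in that row gives
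\begin{equation}
\sum_i\E\tr{\sf B}_i=R\sum_i\E\la\omega_i^T{\sf B}_i\Psi_i\ra+R\sum_i\E\la\omega_i^T{\sf B}_iT_i\ra-\frac N{g^2}\sum_i\E\,J_i^T{\sf B}_i(b_i-J_i).
\label{stein}
\end{equation}
Since $|\tr({\sf B}_i-{\sf C}^{-1})|\le L^2\sqrt N\|{\sf C}-{\sf C}_i\|_F$, Lemma 3 shows that the left side is $N^2(\Gamma+o(1))$. We bound the three terms on the right by the Cauchy-Schwarz inequality and \eqref{hoeff}.

By Lemma 3, $\sum_i\E\la|{\sf B}_i\Psi_i|^2\ra=N^2(LI_p\Gamma+o(1))$. So the first term is at most $N^2\sqrt{R\epsilon}\,(\sqrt{LI_p\Gamma}+o(1))$.

In the second term, write $\la\omega_{ij}T_{ik}\ra=\la\omega_{ij}\,\Pi T_{ik}\ra+\la(\omega_{ij}-\Pi\omega_{ij})T_{ik}\ra$. Lemma 4, \eqref{nearV} and $\E\la T_{ik}^2\ra\le c$ bound this term by $N^2\sqrt{R\epsilon}\,[o(1)+cMR^{-1/6}]$. Here $MR^{-1/6}\le N^{-\delta}$.

Since $\E\|{\sf J}\|_F^2=g^2N$, the third term is at most $N^2\sqrt{R\epsilon}\,(L/g)\sqrt{N/R}$ in modulus.

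Altogether $\Gamma+o(1)\le\sqrt{R\epsilon}\,(\sqrt{LI_p\Gamma}+o(1))$, which is \eqref{main}.

The same argument with $p=\infty$ gives the lower bound in (c). Averaging an estimate over permutations of the trials does not increase its error, so we may assume it is symmetric. Since $T=0$, the second term of \eqref{stein} is absent, and that was the only place where the form \eqref{stored} was used.\done

{\bf A rule that attains the bound.}---
We store the averages of
\begin{equation}
s_i(1)s_j(0),\qquad\frac1L\sum_ts_{j_1}(t)\cdots s_{j_p}(t),\qquad\frac1L\sum_ts_i(t+1)s_{j_1}(t)\cdots s_{j_{p-1}}(t).
\label{table}
\end{equation}
Indices may repeat, so lower orders of the same parity are included. There are at most $3N^p$ averages. Let $\Psi({\sf K})$ be the function \eqref{score} evaluated at couplings ${\sf K}$. It is a linear combination of the observables \eqref{table}, with coefficients polynomial in ${\sf K}$. Let $\hat\Psi({\sf K})$ be the same combination of the stored numbers.

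The rule is a preliminary estimate followed by one correction step, a classical construction \cite{vdV}. The vector $s_i(1)\bs(0)$ has mean $d(J_i)$, where $d(w)=2^{-N}\sum_{\bs}\bs\tanh(w\cdot\bs)$. Let $\hat D_i$ be its stored average, and put $\rho=\sqrt{\log R}$. Let $K_i$ minimize $|d(w)-\hat D_i|$ over $|w|\le\rho$. Then set
\begin{equation}
\hat J_i=K_i+\frac1{LI_p}\,{\sf C}({\sf K})^{-1}\Big[\hat\Psi_i({\sf K})-\la\Psi_i({\sf K})\ra_{\sf K}\Big],
\label{rule}
\end{equation}
and clip each entry to $[-\rho,\rho]$. Here ${\sf C}({\sf K})$ and $\la\cdots\ra_{\sf K}$ are computed in the model with couplings ${\sf K}$, without the data. For (c) we use \eqref{rule} with $p=\infty$. The first pass then collects $\hat{\sf D}$, and the second collects the empirical mean of $S({\sf K})$.

We need two facts about the first time step. The first is that the Jacobian of $d$ satisfies
\begin{equation}
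{\sf H}(w)=2^{-N}\sum_{\bs}\bs\bs^T\sech^2(w\cdot\bs)\ \ge\ \tfrac12e^{-8|w|}.
\label{H}
\end{equation}
Indeed, for a unit vector $u$ and uniform $\bs$, the variable $u\cdot\bs$ has second moment $1$ and fourth moment at most $3$. The event $|w\cdot\bs|>4|w|$ has probability at most $1/16$, so it carries at most $\sqrt3/4<1/2$ of that second moment. Outside this event, $\sech^2(w\cdot\bs)\ge e^{-8|w|}$.

The second fact is that, at fixed ${\sf J}$ and for every matrix ${\sf X}$,
\begin{equation}
{\rm Var}\big[\bs(1)^T{\sf X}\bs(0)\big]\le c(1+\|{\sf J}\|)^4\|{\sf X}\|_F^2 .
\label{var}
\end{equation}
The variance given $\bs=\bs(0)$ contributes at most $\la|{\sf X}\bs|^2\ra=\|{\sf X}\|_F^2$. It remains to treat $F(\bs)=m(\bs)\cdot{\sf X}\bs$, where $m_i(\bs)=\tanh(J_i\cdot\bs)$. We use the Poincar\'e inequality on the cube, ${\rm Var}\,F\le\frac14\sum_k\la[F(\bs)-F(\bs^k)]^2\ra$, where $\bs^k$ is $\bs$ with spin $k$ flipped. We have
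\[
m_i(\bs)-m_i(\bs^k)=2\sech^2(J_i\cdot\bs)\,J_{ik}s_k+O(J_{ik}^2).
\]
The row and column sums of $J_{ik}^2$ are at most $\|{\sf J}\|^2$. So the matrix on the left has squared operator norm at most $\kappa=c(1+\|{\sf J}\|)^4$. As $m$ is odd, the Poincar\'e inequality applied to linear combinations of the $m_i$ gives $\la mm^T\ra\le\kappa/4$. Now
\[
F(\bs)-F(\bs^k)=[m(\bs)-m(\bs^k)]\cdot{\sf X}\bs+2s_k[{\sf X}^Tm(\bs^k)]_k .
\]
Each $\bs^k$ is uniform, so the mean squares sum to at most $2\kappa\la|{\sf X}\bs|^2\ra+8\la|{\sf X}^Tm|^2\ra\le4\kappa\|{\sf X}\|_F^2$. This proves \eqref{var}.

We now linearize \eqref{rule}. Consider the event that $\|{\sf J}\|\le\rho/2$, that all $|Z_\mu|\le\log R$, and that the empirical mean of each stored observable is within $R^{-1/2}\log R$ of its expectation. For $p=\infty$ we impose the last condition on $s_i(1)s_j(0)$, $S_{ij}/2L$ and $L^{-1}\partial S_{ij}/\partial J_{ik}$, taken at the true ${\sf J}$. By \eqref{norm} and Hoeffding's inequality, the event fails with probability $O(R^{-3})$. Because of the clipping, its failure contributes $o(1/R)$ to $\epsilon$. On the event, clipping can only reduce the error, so we ignore it.

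Call a term \emph{negligible} if it is at most $N^\beta R^{-2/3+o(1)}$, with $\beta$ depending only on $p$. We choose $\alpha$ so large that the negligible terms below are $o(R^{-1/2})$. On the event, \eqref{H} and the definition of $K_i$ give
\[
|K_i-J_i|\le4e^{8\rho}|\hat D_i-d(J_i)|\le\sqrt N\,R^{-1/2+o(1)}.
\]
So $K_i$ is an interior minimizer, and $d(K_i)=\hat D_i$ because ${\sf H}$ is invertible. Up to a negligible term, $K_i-J_i$ therefore equals
\[
\Delta_i={\sf H}(J_i)^{-1}\delta D_i,
\]
where $\delta D_i$ is the empirical mean of $s_i(1)\bs(0)$ minus its expectation. Define $\delta\Psi$ in the same way from $\Psi({\sf J})$. The bracket in \eqref{rule} is row $i$ of
\[
\big[\hat\Psi({\sf K})-\la\Psi({\sf K})\ra\big]-\big[\la\Psi({\sf K})\ra_{\sf K}-\la\Psi({\sf K})\ra\big].
\]
For rows of length at most $\rho$, the functions here and ${\sf C}({\sf K})^{-1}$ have first and second derivatives bounded by a fixed power of $N\rho$. Terms quadratic in ${\sf K}-{\sf J}$, and products of ${\sf K}-{\sf J}$ with a sampling fluctuation, are thus negligible. So is the storage noise. The first difference reduces to $\delta\Psi$, and the second to ${\sf G}\Delta$, where $G_{ij,kl}=\la\Psi_{ij}S_{kl}\ra$. Let ${\sf A}$ be the $N^2\times N^2$ matrix with $N$ diagonal blocks $LI_p{\sf C}$. Up to a negligible term,
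\begin{equation}
\hat{\sf J}-{\sf J}={\sf A}^{-1}\delta\Psi+(1-{\sf A}^{-1}{\sf G})\Delta .
\label{lin}
\end{equation}

We bound the mean squares of these two terms without restricting to the event. By Lemma 3,
\[
\E|{\sf A}^{-1}\delta\Psi|^2\le\frac1{R(LI_p)^2}\sum_i\E\tr\big({\sf C}^{-1}\la\Psi_i\Psi_i^T\ra{\sf C}^{-1}\big)=N^2\,\frac{\Gamma+o(1)}{I_pRL}.
\]
Given ${\sf J}$, the vector $\Delta$ is centered. By \eqref{H} and \eqref{var}, its covariance is at most $ce^{c\|{\sf J}\|}/R$. The second term of \eqref{lin} therefore has mean square at most
\[
\frac cR\,\E\big[e^{c\|{\sf J}\|}\|{\sf A}-{\sf G}\|_F^2\big].
\]
By Lemma 3, the part with $\|{\sf J}\|\le3g$ is $O(N^{3/2}/R)$. The rest is $o(1/R)$ by \eqref{norm}, since $\|{\sf A}-{\sf G}\|_F$ is bounded by a polynomial in $N$ and $\|{\sf J}\|$. Hence $\epsilon\le(1+o(1))\Gamma/(I_pRL)$. With the lower bounds already shown, this proves (b) and (c).\done

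{\bf Performance at weak and strong coupling.}---
We turn to Theorem 2. The function $1-\tanh z$ is not a polynomial, so $I_p<a$. Polynomials are dense in $L^2(\nu)$ because $\nu$ has Gaussian tails, so $I_p\to a$. From $\int z\,d\nu=ag^2$, $\int z^2d\nu=g^2$ and $\int z(1-\tanh z)d\nu=0$ we find, for $p=2$,
\begin{equation}
P(z)=\frac{a(1-az)}{1-a^2g^2},\qquad I_2=\frac{a^2}{1-a^2g^2}.
\label{I2}
\end{equation}
Then $\Psi_{ij}$ is proportional to $\sum_t[s_i(t+1)-a\theta_i(t)]s_j(t)$. Setting its mean to zero gives the mean field relation ${\sf D}=a{\sf JC}$ of \cite{MS}, where ${\sf D}$ is the delayed correlation matrix. At weak coupling $a=1-g^2+2g^4-\frac{17}3g^6+O(g^8)$, so $\eta_2=1-\frac23g^6+O(g^8)$. The loss is of order $10^{-5}$ or less at the values $g\le0.16$ for which errors were plotted in \cite{RH}.

For $g\ge1$, the product $ag$ lies between two positive absolute constants. By \eqref{Ip}, $\eta_p$ is therefore within absolute constant factors of $\max_Q{\cal N}^2/{\cal D}$. The maximum is over nonzero polynomials $Q$ of degree less than $p$, and
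\[
{\cal N}=\int Q(z)\sech^2z\;e^{-z^2/2g^2}dz,\qquad{\cal D}=\int Q(z)^2(1+\tanh z)\,e^{-z^2/2g^2}dz .
\]
All implied constants in the rest of this proof are absolute.

For the upper bound in \eqref{strong} we may assume $p^{3/2}\le g$. Put $\lambda=\sqrt{32p}/g$. Expand $Q(z)=\sum_{k<p}e_k{\cal L}_k(\lambda z)$ in Laguerre polynomials, and normalize by $\sum_ke_k^2=1$. Then $\int_0^\infty Q^2e^{-\lambda z}dz=1/\lambda$. Since $|{\cal L}_k(u)|\le\sum_j(k|u|)^j/(j!)^2\le e^{2\sqrt{k|u|}}$, we have
\[
|Q(z)|\le\sqrt p\,e^{2\sqrt{p\lambda|z|}}.
\]
As $p\lambda\le\sqrt{32}$, this gives ${\cal N}=O(\sqrt p)$. Let $z_0=64p/\lambda=2g^2\lambda$. For $z\ge z_0$ we have $Q^2e^{-\lambda z}\le pe^{-\lambda z/2}$, whose integral over this range is $2pe^{-32p}/\lambda\le1/(2\lambda)$. On $[0,z_0]$ we have $e^{-z^2/2g^2}\ge e^{-\lambda z}$. Hence ${\cal D}\ge1/(2\lambda)$, and ${\cal N}^2/{\cal D}=O(p\lambda)=O(p^{3/2}/g)$.

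For the lower bound, let $n$ be the largest odd integer not exceeding $\min(p,g^{2/3})$. It is at least a third of that minimum. Put $b=4g\sqrt n$ and $u=n^2/b\le1/4$. With ${\cal T}_n$ the Chebyshev polynomial, take
\[
Q(z)=\frac{1-{\cal T}_n(1-2z/b)}{2uz}.
\]
This polynomial has degree $n-1$, and it is nonnegative on the real line because $n$ is odd. On $[0,b]$, the bounds $|{\cal T}_n|\le1$ and $|{\cal T}_n'|\le n^2$ give $Q\le\min(1,1/(uz))$. For $z>b$ we have $Q\le(4z/b)^n/(uz)$, while $(4z/b)^{2n}e^{-z^2/2g^2}\le1$. So the range $z>0$ contributes $O(1/u)$ to ${\cal D}$. For $z<0$,
\[
1\le Q(z)=\frac{\sinh^2\big(n\,{\rm arsinh}\sqrt{|z|/b}\big)}{u|z|}\le e^{2\sqrt{u|z|}}.
\]
Since $1+\tanh z\le2e^{2z}$, this range contributes $O(1)$ to ${\cal D}$. The interval $[-1,0]$ alone bounds ${\cal N}$ below by a positive constant. Thus ${\cal N}^2/{\cal D}$ is at least a constant times $u=n^{3/2}/(4g)$, which proves \eqref{strong}.\done

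Take $M=N^k$ averages, and let $N\to\infty$ before $g\to\infty$. By Theorems 1 and 2, the optimal error stays within a bounded factor of the complete-data optimum if and only if $k$ grows at least in proportion to $g^{2/3}$. The first step of the staircase is already substantial. As $g\to\infty$, $I_p/a^2$ tends to the maximum of $Q(0)^2/\E Q(|Z|)^2$ over polynomials of degree less than $p$, with $Z$ standard Gaussian. This maximum is $\pi/(\pi-2)\approx2.75$ for $p=2$ and about $7.73$ for $p=4$. At strong coupling the optimal error therefore falls by a factor of about $2.8$ as $M$ passes $N^4$.

\medskip
{\bf Discussion.}---
We have found the best accuracy that precomputed averages allow for the model \eqref{dyn} observed in repeated trials. The errors $\Gamma/(I_2RL)$ and $\Gamma/(aRL)$ agree with the large-data replica expressions of \cite{BO} for the mean field rule and for maximum likelihood, with our ${\sf C}$ in place of the stationary correlation matrix. That work compares two particular estimators. Theorem 1 shows that the first error bounds every rule with up to $N^{4-\delta}$ averages, and it gives the plateaus that lie between the two. The statistical loss of mean field inference is thus a consequence of fixing the averages in advance.

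Polynomial summaries have been used for logistic regression \cite{PASS} and for equilibrium Ising models \cite{Jaya}. Those papers give upper bounds on the error of specific constructions. Lower bounds are known for compressing the logistic loss on worst-case data \cite{space}, and for learning linear models from nonadaptive statistical queries \cite{DF}. They do not give the optimal error for data drawn from the model. The projection of the score onto a given set of moments is classical \cite{proj}. A staircase in the number of features is known for random-feature regression \cite{GMMM}, and \eqref{HS} is a form of the near-orthogonality argument for dimension lower bounds in \cite{dim}. The additional work here is to handle a scalar product that depends on the unknown network, and to show that the $N$ rows cannot share the features needed for $U^+$. Without the latter, the argument would stop at $N^{p+1-\delta}$ averages.

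The results have limits. We have not treated external fields, a single long stationary record, or values of $M$ on the steps between plateaus. The exponent $\alpha$ has not been optimized, and we make no claim about the cost of computing the model averages in \eqref{rule}. The bound \eqref{main} also does not apply to methods that adapt their observables while reading the data. Theorem 1(c) shows that one such adaptation is enough to remove the loss.

\end{document}
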